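\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\COR}[1]{\mathsf{COR}(#1)}
\newcommand{\CONE}[1]{\mathcal{C}(#1)}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\rr}{\mathsf{rr}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\NP}{\textbf{NP}}

\title{Hardness over correlation polyhedra from a single matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short common proof of the four main theorems of Caprara, Furini, Gentile, Liberti and Lodi: membership, rank and relaxed rank in the correlation cone, and rank in the correlation polytope, are \NP-hard under Karp reductions. All four follow from one explicit matrix, as does Pitowsky's theorem on membership in the correlation polytope. The reductions respect the membership promise and give \NP-completeness in the strong sense. The only hardness result assumed is that of graph $3$-colourability.
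\end{abstract}

\section{Introduction}
\label{s:intro}

Each subset $S$ of an index set of size $n$ has an incidence vector $x_S\in\{0,1\}^n$ and defines a \emph{generator} $X^S=x_Sx_S^\top$. A \emph{decomposition} of a symmetric $n\times n$ matrix $\Gamma$ is a vector $p\ge0$ with $\Gamma=\sum_S p_SX^S$, that is,
\[
  \Gamma_{ij}=\sum_{S\ni i,j}p_S\qquad\text{for all } i,j.
\]
It \emph{uses} $S$ if $p_S>0$. We write $\|p\|_0$ for the number of used sets and $\|p\|_1$ for their total weight, and we call $p$ \emph{convex} if $\|p\|_1=1$. The empty set is allowed. Since $X^\varnothing=0$, changing $p_\varnothing$ does not change $\Gamma$.

The matrices with a decomposition form the \emph{correlation cone} $\CONE{n}$, and those with a convex decomposition form the \emph{correlation polytope} $\COR{n}$. The \emph{rank} $\rk(\Gamma)$ and the \emph{relaxed rank} $\rr(\Gamma)$ are the least values of $\|p\|_0$ and $\|p\|_1$ over all decompositions. The \emph{rank in $\COR{n}$} is the least value of $\|p\|_0$ over the convex ones. A rational matrix $\Gamma$ and a threshold $\rho$ give rise to five questions.
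\begin{enumerate}
\item Does $\Gamma$ belong to $\CONE{n}$?
\item Given that $\Gamma\in\CONE{n}$, is $\rk(\Gamma)\le\rho$?
\item Given that $\Gamma\in\CONE{n}$, is $\rr(\Gamma)\le\rho$?
\item Does $\Gamma$ belong to $\COR{n}$?
\item Given that $\Gamma\in\COR{n}$, is its rank in $\COR{n}$ at most $\rho$?
\end{enumerate}
Problems 2, 3 and 5 carry a promise: a reduction must output a matrix in the stated polyhedron even when the answer is NO.

Pitowsky \cite{pitowsky} proved Problem 4 \NP-hard. The hardness of the other four is the main result of Caprara et al.\ \cite{v1}. Their revision \cite{v2} strengthens it to strong \NP-completeness. It also covers Problems 1--3 with off-diagonal entries in $\{0,1\}$, and Problem 3 with any fixed positive rational threshold.

We prove all of these statements with one construction. It turns a graph with $m$ edges into a matrix that is written down as a sum of generators, so the promise needs no proof. In any decomposition, each edge accounts for weight two and for at least two terms. What remains is a fractional partition of the vertices into cliques. One count therefore bounds the rank and the relaxed rank, and the threshold $2m+3$ serves for both. The other problems follow by scaling or bordering the matrix.

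Sect.~\ref{s:litrev} reviews earlier proofs and the ideas we borrow. Sect.~\ref{s:prelim} builds the matrix, and Sect.~\ref{s:hardness} deduces the theorems. Sect.~\ref{s:concl} sums up the simplification.

\section{Literature review}
\label{s:litrev}

\subsection{Membership}
Avis and Deza \cite{avis} proved hardness of membership in the cut cone, which is linearly isomorphic to a correlation cone, under Cook-Turing reductions. The Karp reduction in \cite{v1,v2} starts from Pitowsky's theorem and borders a matrix with its own diagonal. For off-diagonal entries in $\{0,1\}$, \cite[Thm.~2.3]{v2} gives a second reduction, from \textsc{fractional clique cover}. For the hardness of that problem, \cite{v1} refers to the inapproximability work of Lund and Yannakakis \cite{lund}.

We reuse the diagonal border. We also reuse, from the appendix of \cite{v1}, the idea of an extra index that records a fractional clique partition. We need neither \cite{pitowsky} nor \cite{lund}.

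\subsection{Rank}
The reduction in \cite{v1} starts from a restricted exact cover problem. It has a gap: its matrix has a one for each pair in any available triple, whereas an exact cover reproduces only the pairs in the chosen triples. The proper comparison is thus with the promise-preserving reductions of \cite{v2}. That version also includes a hardness proof for the closely related \textsc{exact weighted clique decomposition} problem, studied by Cooley et al.\ \cite{cooley}. It passes from the cone to the polytope by trace scaling, as we do.

The closest precedent for our method is Shitov's proof that non-negative rank is \NP-hard \cite{shitov}, which he traces back to Jiang and Ravikumar \cite{jiang}. He encodes clique covering in a matrix with unspecified entries, and replaces each such entry by a gadget that can be decomposed in different ways at equal cost. Lemma~\ref{lem:matrix} has the same plan. Its gadget needs just one extra index, and has equal cost in both norms.

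\subsection{Relaxed rank}
The two reductions in \cite{v1} start from membership in $\COR{n}$ and from \textsc{fractional clique cover}. A reduction that respects the promise is given in \cite[Thm.~2.6]{v2}. Kaski, Mannila and Mohapatra \cite{kaski} reduce fractional colouring to minimizing the probability of a union of events. In our terms, this is relaxed rank with some entries of $\Gamma$ left unspecified.

The use of $3$-colourability for problems on pairwise probabilities goes back at least to \cite{gkp}. Lemma~\ref{lem:colour} is the classical correspondence between colourings of $G$ and stable sets of the Cartesian product $G\,\square\,K_3$ (see \cite{chvatal,sabidussi}), stated for the complement graph.

\section{Some lemmas on clique partitions}
\label{s:prelim}

Deciding whether a graph has a proper vertex colouring with three colours is \NP-complete under Karp reductions \cite{gjs}. We first restate this problem in terms of cliques, which we take to be non-empty. A \emph{fractional clique partition} of a graph is a vector $w\ge0$, indexed by its cliques, such that $\sum_{C\ni v}w_C=1$ for every vertex $v$.

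Let $G$ be a simple graph with vertex set $U\ne\varnothing$. Define the graph $H=(V,E)$ on $V=U\times\mathbb{Z}_3$ by joining $(a,i)$ and $(b,j)$ whenever $a\ne b$, unless $i=j$ and $ab$ is an edge of $G$. Reading $(a,i)$ as ``$a$ has colour $i$'', the cliques of $H$ are the proper $3$-colourings of non-empty subsets of $U$.

\begin{lemma}
\label{lem:colour}
\leavevmode
\begin{enumerate}
\item[(a)] If $G$ is $3$-colourable, then $V$ can be partitioned into three cliques of $H$.
\item[(b)] If $H$ has a fractional clique partition $w$ with $\|w\|_1\le3$, then $G$ is $3$-colourable.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a proper colouring $f:U\to\mathbb{Z}_3$, take the cliques $\{(a,f(a)+j)\mid a\in U\}$ with $j\in\mathbb{Z}_3$.

(b) Summing the constraints over $V$ gives $3|U|=\sum_Cw_C|C|\le3\max_C|C|$. So some clique has at least $|U|$ vertices, and it colours all of $U$.
\end{proof}

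Let $m=|E|$ and $n=|V|+m$. Our matrix has one index for each vertex of $H$ and one for each edge:
\begin{equation}
  \Gamma=\sum_{v\in V}X^{\{v\}}+\sum_{e=uv\in E}\big(X^{\{e,u,v\}}+X^{\{e\}}\big)\ \in\ \CONE{n}.
  \label{eq:gamma}
\end{equation}
Up to symmetry, its non-zero entries are
\[
  \Gamma_{vv}=1+\deg_H(v),\qquad \Gamma_{ee}=2,\qquad \Gamma_{uv}=\Gamma_{eu}=\Gamma_{ev}=1,
\]
for $v\in V$ and $e=uv\in E$.

\begin{lemma}
\label{lem:matrix}
\leavevmode
\begin{enumerate}
\item[(a)] If the cliques $C_1,\ldots,C_k$ partition $V$, then $\Gamma$ is the sum of $X^{C_1},\ldots,X^{C_k}$ and $2m$ further generators.
\item[(b)] Let $p$ be a decomposition of $\Gamma$, and let $w$ be its restriction to the non-empty subsets of $V$. Then $w$ is a fractional clique partition of $H$, and both $\|p\|_0$ and $\|p\|_1$ are at least $2m+\|w\|_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In Eq.~\eqref{eq:gamma}, replace $\sum_vX^{\{v\}}$ by $\sum_jX^{C_j}$. The only effect is to add $1$ to the entries $(u,v)$ and $(v,u)$ for each edge $e=uv$ lying inside some $C_j$. For each such edge, replace
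\[
  X^{\{e,u,v\}}+X^{\{e\}}\qquad\text{by}\qquad X^{\{e,u\}}+X^{\{e,v\}}.
\]
The only effect is to subtract $1$ from the same two entries.

(b) A used set cannot contain indices $i,j$ with $\Gamma_{ij}=0$. Hence a non-empty used set either is a clique of $H$ or contains exactly one index from $E$. It follows that, for each $v\in V$,
\[
  \sum_{C\ni v}w_C=\Gamma_{vv}-\sum_{e\in E}\Gamma_{ev}=1.
\]
So $w$ is a fractional clique partition. In particular, each $w_C\le1$, and thus $\|w\|_0\ge\|w\|_1$.

Now fix $e=uv\in E$. The used sets containing $e$ have total weight $\Gamma_{ee}=2$. There are at least two of them, since those that also contain $u$ have total weight $\Gamma_{eu}=1$. No set is counted for two different edges, so $\|p\|_1\ge2m+\|w\|_1$ and $\|p\|_0\ge2m+\|w\|_0\ge 2m+\|w\|_1$.
\end{proof}

\begin{proposition}
\label{prop:main}
Let $\rho=2m+3$. Then
\[
  G\text{ is $3$-colourable}\iff\rk(\Gamma)\le\rho\iff\rr(\Gamma)\le\rho.
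\]
\end{proposition}
\begin{proof}
If $G$ is $3$-colourable, parts (a) of the two lemmas write $\Gamma$ as a sum of $\rho$ generators, which gives both inequalities. If some decomposition has $\|p\|_0\le\rho$ or $\|p\|_1\le\rho$, then $\|w\|_1\le3$ by Lemma~\ref{lem:matrix}(b), and $G$ is $3$-colourable by Lemma~\ref{lem:colour}(b).
\end{proof}

\section{The \NP-hardness results}
\label{s:hardness}

We keep $G$, $\Gamma$ and $\rho=2m+3$ as above. Every instance below is computable from $G$ in polynomial time, and its numerators and denominators are $O(|U|^2)$. Each reduction is therefore a Karp reduction and proves hardness in the strong sense.

All five problems are in \NP, for the usual reason. Given a decomposition $p$ witnessing a YES answer, minimize the total weight over the decompositions that use only sets used by $p$, keeping the convexity constraint in Problems 4 and 5. A basic optimal solution of this linear program is again a witness. It has at most $n(n+1)/2+1$ non-zero components, each of polynomial size by Cramer's rule. So only hardness remains to be shown.

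\subsection{Membership in $\COR{n}$ and $\CONE{n}$}

\begin{theorem}
Membership in $\COR{n}$ and membership in $\CONE{n}$ are strongly \NP-complete. For the cone, this holds under either of the following restrictions:
\begin{enumerate}
\item[(i)] the last row and column equal the diagonal, and the last entry is $1$;
\item[(ii)] all off-diagonal entries are in $\{0,1\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Z=\Gamma/\rho$. Since missing weight can be placed on $\varnothing$, we have $Z\in\COR{n}$ iff $\rr(\Gamma)\le\rho$. By Prop.~\ref{prop:main}, this holds iff $G$ is $3$-colourable. For the cone, add a last index $*$ and put
\[
  A=\begin{pmatrix}Z&\diag(Z)\\ \diag(Z)^\top&1\end{pmatrix},\qquad
  B=\begin{pmatrix}\Gamma&x_V\\ x_V^\top&3\end{pmatrix}.
\]

(i) We show that $A\in\CONE{n+1}$ iff $Z\in\COR{n}$. Adding $*$ to every set of a convex decomposition of $Z$ gives a decomposition of $A$. Conversely, in a decomposition of $A$, the sets containing $i$ but not $*$ have total weight $A_{ii}-A_{i*}=0$. So all non-empty used sets contain $*$, and their total weight is $A_{**}=1$. Deleting $*$ from them gives a convex decomposition of $Z$.

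(ii) We show that $B\in\CONE{n+1}$ iff $G$ is $3$-colourable. Given a colouring, decompose $\Gamma$ by parts (a) of the two lemmas and add $*$ to the three cliques. This decomposes $B$. Conversely, let $p$ decompose $B$. Since $B_{e*}=0$ for all $e\in E$, each used set containing $*$ has the form $C\cup\{*\}$, where $C$ is empty or a clique of $H$. As $B_{v*}=1$ for all $v\in V$, the weights $w_C=p_{C\cup\{*\}}$ of the cliques form a fractional clique partition. It has $\|w\|_1\le B_{**}=3$, so Lemma~\ref{lem:colour}(b) applies.
\end{proof}

\subsection{Rank in $\CONE{n}$}

\begin{theorem}
Under the promise of membership in $\CONE{n}$, the rank problem is strongly \NP-complete, even with all off-diagonal entries in $\{0,1\}$.
\end{theorem}
\begin{proof}
Map $G$ to $(\Gamma,\rho)$ and apply Prop.~\ref{prop:main}. The promise holds by Eq.~\eqref{eq:gamma}.
\end{proof}

\subsection{Relaxed rank in $\CONE{n}$}

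\begin{theorem}
Under the promise of membership in $\CONE{n}$, the relaxed rank problem is strongly \NP-complete. This holds if all off-diagonal entries are in $\{0,1\}$, and it also holds if the threshold is any fixed rational $t>0$.
\end{theorem}
\begin{proof}
Map $G$ to $(\Gamma,\rho)$ in the first case, and to $(t\Gamma/\rho,\,t)$ in the second. Both matrices are in $\CONE{n}$, and $\rr(t\Gamma/\rho)=(t/\rho)\,\rr(\Gamma)$. Now apply Prop.~\ref{prop:main}.
\end{proof}

\subsection{Rank in $\COR{n}$}

\begin{theorem}
Under the promise of membership in $\COR{n}$, the rank problem in $\COR{n}$ is strongly \NP-complete.
\end{theorem}
\begin{proof}
Let $\sigma=1+\tr(\Gamma)$. Every decomposition $p$ of $\Gamma/\sigma$ satisfies
\[
  \sum_{S\ne\varnothing}p_S\le\sum_S|S|\,p_S=\tr(\Gamma)/\sigma<1.
\]
So exactly one choice of $p_\varnothing$ makes $p$ convex, and that choice is positive. Hence $\Gamma/\sigma$ always belongs to $\COR{n}$, and its rank there is $\rk(\Gamma)+1$. Map $G$ to $(\Gamma/\sigma,\,\rho+1)$ and apply Prop.~\ref{prop:main}.
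\end{proof}

\section{Conclusion}
\label{s:concl}

The hardness of all five problems comes from the matrix in Eq.~\eqref{eq:gamma} and the count in Lemma~\ref{lem:matrix}. Earlier proofs use several source problems, among them membership in $\COR{n}$ and fractional clique covering. Here $3$-colourability is the only source, rank and relaxed rank share one instance and one argument, and Pitowsky's theorem is a consequence of the proof rather than an input to it.

\end{document}
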